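\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newcommand{\E}{\mathrm E}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\mm}{\mathsf{mmse}}
\newcommand{\cD}{\mathcal D}
\newcommand{\cL}{\mathcal L}

\begin{document}

\title{The Capacity Loss of Vector Quantization at the Receiver of a Gaussian Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Shannon capacity of a real Gaussian channel followed by a fixed-rate vector quantizer of dimension $k$ and resolution $b$ bits per sample. The signal-to-noise ratio $S$ is fixed and known. The quantizer, the input distribution and the decoder are optimized jointly, so the quantizer may be matched to the code. We characterize the capacity loss in two regimes.

First, fix any $b\ge\frac12\log_2(1+S)$ and let $k\to\infty$. The loss is then of exact order $\sqrt{(\ln k)/k}$. Asymptotically it lies between $S/(4^b-1)$ and $1$ times $\sqrt{\nu(\ln k)/k}$, where $\nu$ is the channel dispersion, and the two constants agree at $b=\frac12\log_2(1+S)$. Hence no fixed number of soft bits per sample improves on the order attained by a hard-decision inner decoder.

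Second, fix $\epsilon\in(0,1)$ and let $b\to\infty$. Uniformly over $k\le4^{(1-\epsilon)b}$, the loss is $(1+o(1))\frac12\ln(1+\mm\cdot S)$, where $\mm$ is the normalized distortion of the best $k$-dimensional quantizer for a Gaussian source. In this range a Gaussian codebook with a minimum-distortion quantizer is therefore first-order optimal.

Consequently, the dimension needed to reduce the loss to a fixed fraction of its rate-distortion value $\frac12S4^{-b}$ lies between $4^{(1-o(1))b}$ and $O(b16^b)$. The exact exponent of this dimension, and the exact constant in the first regime for larger $b$, remain open.
\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{digital} receiver decodes from a finite description of its input, and this costs rate. Zhou, Pang and Zhang \cite{ZPZ} evaluated the cost for a Gaussian codebook, a scalar quantizer and a nearest neighbor decoder. For an optimized quantizer, their generalized mutual information (GMI) falls short of capacity by
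\begin{align}\label{zpz}
\tfrac12\ln(1+\mm\cdot S)
\end{align}
nats per real sample. Here $S$ is the signal-to-noise ratio (SNR), and $\mm$ is the normalized minimum mean square error (MMSE) of the quantizer. They point out that they call this loss irreducible only in the sense of the GMI. They also suggest vector quantization as a way to relieve the resolution bottleneck, with the rate-distortion value $\mm=4^{-b}$ as the benchmark \cite[Sec.~VII-C]{ZPZ}.

That benchmark does not bound the capacity. If $b$ exceeds the channel capacity, a quantizer of very large dimension can decode an inner code and output its message, and the loss tends to zero. Between a scalar converter and a complete decoder lie all the front-ends that use part of the structure of the code. How much can they gain, and what dimension do they need? An answer requires a converse that holds for every input distribution and every partition of $\mathbb R^k$.

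\subsection{Related Work on Quantization at Communication Receivers}

For scalar quantizers, the capacity and its optimal inputs were studied in \cite{SDM,KL}, and recent bounds under dithering appear in \cite{ASW}. The GMI approach of \cite{ZPZ} originates in \cite{Zhang}.

For vector quantizers, the known solutions fix an independent and identically distributed (i.i.d.) Gaussian input. In the limit of large dimension the loss is then (\ref{zpz}) with $\mm=4^{-b}$ \cite{SSSK}. Finite-dimensional designs for Gaussian data are treated in \cite{BB}. These results do not allow the input to be adapted to the quantizer.

Converses for compressors that know the codebook have been obtained for Cover's relay problem \cite{WBO,EGN,Liu}. There the decoder has a second observation that the compressor does not see. In the Gaussian case this causes a loss even in infinite dimension. Our quantizer sees the whole channel output, and its loss is due to its finite dimension.

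\subsection{Related Work in Quantization and Coding Theory}

The distortion of fine vector quantizers is described by Zador's theorem \cite{GN,GL}. Similar expansions give the information lost by fine quantization in detection and estimation \cite{Poor,GH}. They keep both the dimension and the statistical model fixed.

A quantizer that decodes is the inner decoder of a concatenated code \cite{Forney}. For discrete memoryless and classical-quantum channels, Chung, Guha and Zheng \cite{CGZ} showed that hard decisions on inner blocks of length $k$ lose at most about $\sqrt{\nu(\ln k)/k}$, where $\nu$ is the dispersion. This is the closest earlier result, and Proposition 1(b) is its Gaussian counterpart. Finite-blocklength converses \cite{PPV} do not supply a matching bound, because a quantizer is not required to decide anything. It may output lists, reliabilities, or an approximation of the received vector.

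\subsection{Our Work}

\subsubsection{Problem}
We consider the real Gaussian channel with an average power constraint and a fixed, known SNR. Each block of $k$ received samples is mapped by the same deterministic quantizer to one of at most $2^{kb}$ labels. The cells of the quantizer, the code and the decoder are unrestricted. We write $\Lambda_k(b)$ for the least possible capacity loss per sample.

\subsubsection{Method}
Suppose that a quantizer loses little information. Its error must then be almost uncorrelated with the transmitted signal, so its output estimates that signal better than any linear function of the channel output. A change of measure shows that this remains true at a slightly lower SNR. The relation between mutual information and MMSE (I-MMSE) \cite{GSV} converts the estimation gain on this SNR interval into a rate loss.

At high resolution we argue in the opposite direction. An input with very small rate loss has an almost linear estimator, and this forces the quantizer to lose information.

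The I-MMSE analysis of codes goes back to \cite{PSS,BS}, and the closeness of their output law to the optimal one to \cite{SV}. The change of measure is of the kind used for sphere-packing bounds \cite{CK}.

\subsubsection{Summary of Contribution}
Let $b_0=\frac12\log_2(1+S)$.
\begin{itemize}
\item In Sec.~III we prove that, for fixed $b\ge b_0$ and $k\to\infty$,
\begin{align*}
\frac{S}{4^b-1}-o(1)\le\frac{\Lambda_k(b)}{\sqrt{\nu(\ln k)/k}}\le1+o(1).
\end{align*}
The lower bound is the new part. It determines the order of the loss for every such $b$, and the constant at $b=b_0$.
\item In Sec.~IV we prove that, as $b\to\infty$, formula (\ref{zpz}) gives $\Lambda_k(b)$ to first order, uniformly over $k\le4^{(1-\epsilon)b}$. The consistency between rate maximization and distortion minimization, studied in \cite{Zhang,ZPZ} for the GMI, thus holds asymptotically for the Shannon capacity in this range.
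\item In Sec.~V we deduce that a constant-factor gain over the rate-distortion benchmark requires, and is achieved with, a dimension exponential in $b$.
\end{itemize}

\emph{Notation}: Information is measured in nats and resolution in bits. We put
\begin{align*}
C=\tfrac12\ln(1+S),\qquad\mu=\frac S{1+S},\qquad\nu=\frac{S(S+2)}{2(1+S)^2}.
\end{align*}
The standard normal density on $\mathbb R^k$ is $\phi$. The law $\mathcal N(0,(1+S)\mathbf I_k)$ is $P^*$, with density $p^*$. The Euclidean norm is $|\cdot|$, the $L^r$ norm is $\|\cdot\|_r$, and $x_+=\max(x,0)$. We write $f\lesssim g$ if $f\le cg$ for a constant $c$ that depends only on $S>0$. We use the Donsker--Varadhan inequality $\E_Q[F]\le D(Q\|P)+\ln\E_P[e^F]$.

\section{Preliminaries}

\subsection{A Receiver with a Vector Quantizer}

One block of the channel is
\begin{align*}
V=X+Z,\qquad Y=q(V).
\end{align*}
Here $Z\sim\mathcal N(0,\mathbf I_k)$ is independent of $X$, $\E|X|^2\le kS$, and $q$ is a measurable map on $\mathbb R^k$ with at most $2^{kb}$ values. We call $(P_X,q)$ a \emph{design}. The code may extend over arbitrarily many blocks, so the least loss per sample is
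\begin{align*}
\Lambda_k(b)=C-\frac1k\sup_{(P_X,q)}I(X;Y).
\end{align*}
It is nonincreasing in $b$. A complex channel with known gain is covered by treating each symbol as two real samples.

For $G\sim\mathcal N(0,\mathbf I_k)$ define
\begin{align*}
\mm_k(b)=\frac1k\inf_q\E\big|G-\E[G|q(G)]\big|^2.
\end{align*}
We use Zador's theorem in the following form \cite[Theorem 6.2]{GL}. There is $Q_k>0$ such that, for every $g\ge0$ on $\mathbb R^k$ with $\int(1+|v|^3)g<\infty$,
\begin{align}\label{zador}
\lim_{M\to\infty}M^{2/k}\inf_{|\mathcal C|\le M}\int\mathrm{dist}(v,\mathcal C)^2g(v)\dd v=Q_k\Big(\int g^{k/(k+2)}\Big)^{(k+2)/k}.
\end{align}
In particular, $z_k=\lim_{b\to\infty}4^b\mm_k(b)$ exists. It is known that $z_1=\sqrt3\pi/2$, that $z_k\to1$, and that $\mm_k(b)\ge4^{-b}$ \cite{GN}.

\subsection{Two Achievable Rates}

The two schemes below follow \cite{ZPZ} and \cite{CGZ}, respectively.

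\textbf{Proposition 1}: \emph{(a) For all $k$ and $b$, $\Lambda_k(b)\le\frac12\ln(1+\mm_k(b)S)$.}

\emph{(b) As $k\to\infty$, uniformly over $b\ge b_0$, $\Lambda_k(b)\le\sqrt{\nu(\ln k)/k}+O(k^{-1/2})$.}

\begin{IEEEproof}
(a) Let $X\sim\mathcal N(0,S\mathbf I_k)$. Then $X-\mu V$ is independent of $V$ and has variance $\mu$ per coordinate. If $q$ has normalized distortion $d$ on $V$, then $\E|X-\E[X|Y]|^2=k\mu(1+dS)$. The maximum entropy bound gives $I(X;Y)\ge kC-\frac k2\ln(1+dS)$.

(b) Put $\gamma=kC-\sqrt{\nu k\ln k}$ and $M=\lfloor e^\gamma/k\rfloor\le2^{kb}$. Draw $M$ codewords independently from $\mathcal N(0,S\mathbf I_k)$ conditioned on $kS-1\le|x|^2\le kS$. The conditioning event has probability of order $k^{-1/2}$, so the output density is at most $O(\sqrt k)p^*$. Let $q$ output the first codeword $x$ with
\begin{align*}
i^*(x,V):=\ln\frac{\phi(V-x)}{p^*(V)}>\gamma,
\end{align*}
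or the first codeword if there is none. A given wrong codeword passes this test with probability $O(\sqrt k)e^{-\gamma}$. For the transmitted codeword,
\begin{align*}
i^*(x,x+Z)=kC+\frac{|x|^2+2\langle x,Z\rangle-S|Z|^2}{2(1+S)}.
\end{align*}
After a rotation this is a sum of $k$ i.i.d.\ terms, with total mean $kC+O(1)$ and total variance $k\nu+O(1)$. By the Berry--Esseen theorem it is at most $\gamma$ with probability $O(k^{-1/2})$. Some codebook therefore has error probability $O(k^{-1/2})$. Fano's inequality gives $I(X;Y)\ge\ln M-O(\sqrt k)$.
\end{IEEEproof}

\subsection{Two Parts of the Loss}

For any design,
\begin{align*}
kC-I(X;Y)=\cD+\cL,\qquad\cD=kC-I(X;V),\qquad\cL=I(X;V|Y).
\end{align*}
Thus $\cD$ is lost through the choice of input, and $\cL$ is lost in the quantizer. Direct evaluation gives
\begin{align}\label{Dkl}
\cD=D(P_V\|P^*)+\frac{kS-\E|X|^2}{2(1+S)}.
\end{align}
Let $m(s)=\E|X-\E[X|\sqrt sX+Z]|^2$, a nonincreasing function. The I-MMSE relation \cite{GSV} states that $I(X;\sqrt sX+Z)=\frac12\int_0^sm$ for every $X$ with finite second moment. Hence
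\begin{align}\label{area}
\cD=\frac12\int_0^1\Big(\frac{kS}{1+sS}-m(s)\Big)\dd s.
\end{align}
The integrand is nonnegative, by comparison with a linear estimator.

The cells of $q$ may be disconnected or very thin. We probe them with an auxiliary observation $U_\tau=\sqrt\tau V+\tilde Z$, where $\tilde Z$ is standard normal and independent of $(X,Z)$. Define
\begin{align*}
W_\tau&=V-\E[V|Y,U_\tau],&\Delta_\tau&=\E[W_\tau|X,Y,U_\tau],\\
w(\tau)&=\frac1k\E|W_\tau|^2,&N(\tau)&=\frac1{2\pi e}\exp\Big(\frac2kh(V|Y,U_\tau)\Big).
\end{align*}

\textbf{Lemma 2}: \emph{Every design satisfies}
\begin{gather}
\cL\ge\frac12\int_0^\infty\E|\Delta_\tau|^2\dd\tau,\label{chain}\\
N(\tau)=N(0)\exp\Big(-\int_0^\tau w\Big)\le w(\tau)\le\min\{1+S,1/\tau\},\label{Nw}\\
N(0)\ge(1+S)4^{-b}e^{-2\cD/k}.\label{N0}
\end{gather}

\begin{IEEEproof}
By data processing and the chain rule,
\begin{align*}
\cL\ge I(X;U_\tau|Y)=I(V;U_\tau|Y)-I(V;U_\tau|X,Y).
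\end{align*}
Apply the I-MMSE relation conditionally to both terms. By the Pythagorean identity, the two estimation errors at parameter $t$ differ by $\E|\Delta_t|^2$. Letting $\tau\to\infty$ proves (\ref{chain}).

The equality in (\ref{Nw}) is the identity $I(V;U_\tau|Y)=\frac k2\int_0^\tau w$. The first inequality is the maximum entropy bound. The second follows from the estimators $0$ and $U_\tau/\sqrt\tau$. Finally, (\ref{N0}) follows from $h(V|Y)\ge h(V)-kb\ln2$ and $h(V)=\frac k2\ln(2\pi e(1+S))-\cD$.
\end{IEEEproof}

\section{Asymptotic Analysis: Fixed Resolution and Growing Dimension}

For $b<b_0$ the loss is at least $C-b\ln2>0$ in every dimension. The following theorem treats the remaining resolutions.

\textbf{Theorem 3}: \emph{Fix $S>0$ and $b\ge b_0$, and put $\beta=S/(4^b-1)\in(0,1]$. Then}
\begin{align*}
\beta\le\liminf_{k\to\infty}\frac{\Lambda_k(b)}{\sqrt{\nu(\ln k)/k}}\le\limsup_{k\to\infty}\frac{\Lambda_k(b)}{\sqrt{\nu(\ln k)/k}}\le1.
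\end{align*}

We first prove two lemmas. In both, $b\ge b_0$ is fixed and $k\to\infty$.

\subsection{Geometry of Almost Lossless Quantization}

For a Gaussian input, $m(1)=k\mu$. An input that can be quantized almost without loss must be much easier to estimate.

\textbf{Lemma 4}: \emph{If a sequence of designs satisfies $\cD+\cL=o(k)$, then $m(1)\le k\mu(1-\beta)+o(k)$.}

\begin{IEEEproof}
Put $\tau_0=\sqrt{\cL/k}+1/k$, so that $\tau_0\to0$. By (\ref{chain}) there is $\tau\in(0,\tau_0]$ with $\E|\Delta_\tau|^2\le2\cL/\tau_0=o(k)$. By the Cauchy--Schwarz inequality,
\begin{align}\label{orth}
\E\langle X,W_\tau\rangle=\E\langle X,\Delta_\tau\rangle=o(k).
\end{align}
Put $w_0=(1+S)4^{-b}\le1$. By (\ref{Nw}) and (\ref{N0}),
\begin{align*}
w(\tau)\ge N(0)e^{-(1+S)\tau_0}\ge w_0-o(1).
\end{align*}
By (\ref{Dkl}), $\E|X|^2=kS-o(k)$. The reconstruction $\hat V=V-W_\tau$ is orthogonal to $W_\tau$. Therefore
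\begin{align*}
\E\langle X,\hat V\rangle=kS+o(k),\qquad\E|\hat V|^2\le k(1+S-w_0)+o(k).
\end{align*}
The vector $\hat V$ is a function of $V$ and independent noise. With $c=S/(1+S-w_0)$ we thus obtain
\begin{align*}
m(1)\le\E|X-c\hat V|^2\le k\Big(S-\frac{S^2}{1+S-w_0}\Big)+o(k)=k\mu(1-\beta)+o(k).
\end{align*}
\end{IEEEproof}

\emph{Remark}: For a Gaussian input, the correlation coefficients obey $\rho_{X\hat V}=\rho_{XV}\rho_{V\hat V}$; see \cite[Sec.~IV-C]{ZPZ}. By (\ref{orth}), an almost lossless design obeys $\rho_{X\hat V}=\rho_{XV}/\rho_{V\hat V}+o(1)$ instead. Its quantizer has to increase the correlation with the input.

\subsection{Stability Under a Change of SNR}

A quantizer with a very small loss remains almost lossless on a slightly worse channel.

\textbf{Lemma 5}: \emph{Let a sequence of designs satisfy $\cD+\cL=O(\sqrt{k\ln k})$. Fix $\theta\in(0,1)$ and put}
\begin{align*}
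u=\sqrt{\frac{2\theta\ln k}{kS(S+2)}},\qquad\sigma^2=1+Su,\qquad V'=(1-u)X+\sigma Z.
\end{align*}
\emph{Then $I(X;V'|q(V'))=o(k)$.}

\begin{IEEEproof}
\emph{Step 1: The input energy concentrates.} For $\eta>0$, the event $A=\{||V|^2/k-1-S|>\eta\}$ has exponentially small probability under $P^*$. By (\ref{Dkl}),
\begin{align*}
P_V(A)\le\frac{\cD+\ln2}{\ln(1/P^*(A))}\to0.
\end{align*}
Also $|Z|^2/k\to1$ and $\langle X,Z\rangle/k\to0$ in probability. Hence $|X|^2/k\to S$ in probability. These variables are nonnegative with means at most $S$, so they also converge in $L^1$. It follows that $|V'|^2/k$ is uniformly integrable.

\emph{Step 2: The likelihood ratio.} Let $P$ and $P'$ be the laws of $(X,V)$ and $(X,V')$, and let $R=\ln(\mathrm dP'/\mathrm dP)$. At $(X,V')$,
\begin{align*}
R=\frac k2\big(Su-\ln(1+Su)\big)+\frac{u^2}2|X|^2+\frac{Su}2(|Z|^2-k)-u\sigma\langle X,Z\rangle.
\end{align*}
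The last two terms have mean zero and variance $O(\ln k)$. Moreover, $ku^2(S^2/4+S/2)=\frac\theta2\ln k$. By Step 1, $R/\ln k\to\theta/2$ in $P'$-probability. Thus
\begin{align}\label{tilt}
D(P'\|P)=O(\ln k),\qquad P'(B)\to0,\quad\text{where }B=\Big\{R>\frac{1+\theta}4\ln k\Big\}.
\end{align}

\emph{Step 3: Transfer of the loss.} With $y=q(v)$ and all densities computed under $P$, put
\begin{align}\label{iota}
\iota(x,v)=\ln\frac{p(v|x,y)}{p(v|y)}
=\ln\frac{\phi(v-x)}{p^*(v)}+\ln\frac{p^*(v)}{p(v)}+\ln\frac{P(y)}{P(y|x)}.
\end{align}
We have $\E_P[\iota]=\cL$ and $\E_P[e^{-\iota}]\le1$, so $\E_P[\iota_+]\le\cL+1$. Using $P_{V|Y}$ as a reference law in place of $P'_{V|Y}$, and then the chain rule, gives
\begin{align*}
I(X;V'|q(V'))\le D\big(P'_{V|XY}\big\|P_{V|Y}\big|P'_{XY}\big)\le D(P'\|P)+\E_{P'}[\iota_+].
\end{align*}
Outside $B$ we change the measure:
\begin{align*}
\E_{P'}[\iota_+1_{B^c}]\le k^{(1+\theta)/4}(\cL+1)=o(k).
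\end{align*}
On $B$ we bound the three terms of (\ref{iota}) separately. The first is at most $kC+|v|^2/2$. It contributes $o(k)$, by (\ref{tilt}) and uniform integrability. Each of the other two is a function $F$ with $\E_P[e^F]\le1$. The Donsker--Varadhan inequality gives $\E_{P'}[F_+]\le D(P'\|P)+\ln2=O(\ln k)$. Summing the bounds proves the lemma.
\end{IEEEproof}

\subsection{Proof of Theorem 3}

The upper bound is Proposition 1(b). For the lower bound, choose designs with
\begin{align*}
\cD+\cL\le k\Lambda_k(b)+1=O(\sqrt{k\ln k}).
\end{align*}
Fix $\theta\in(0,1)$, take $u$ and $\sigma$ from Lemma 5, and put
\begin{align*}
s=(1-u)^2/\sigma^2=1-(S+2)u+O(u^2).
\end{align*}
Since $V'/\sigma=\sqrt sX+Z$, consider the design with input $\sqrt sX$ and quantizer $q(\sigma\,\cdot)$. Its quantizer loses $o(k)$ by Lemma 5. Its input loses
\begin{align*}
\cD+\frac12\int_s^1m\le\cD+\frac{(1-s)kS}2=o(k).
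\end{align*}
Lemma 4 applied to this design gives $s\,m(s)\le k\mu(1-\beta)+o(k)$.

Because $m$ is nonincreasing, the integrand in (\ref{area}) is at least $k\mu\beta-o(k)$ throughout $[s,1]$. Therefore
\begin{align*}
\cD\ge(1-o(1))\frac{k\mu\beta(S+2)u}2=(1-o(1))\,\beta\sqrt{\theta\nu k\ln k}.
\end{align*}
Letting $\theta\uparrow1$ completes the proof. \hfill$\blacksquare$

\textbf{Corollary 6}: \emph{If $b_k\ge b_0$ and $b_k\to b_0$, then $\Lambda_k(b_k)=(1+o(1))\sqrt{\nu(\ln k)/k}$.}

\begin{IEEEproof}
For each $b>b_0$ and all large $k$, $\Lambda_k(b)\le\Lambda_k(b_k)\le\Lambda_k(b_0)$. Apply Theorem 3 and let $b\downarrow b_0$.
\end{IEEEproof}

Thus, among all front-ends that output at most $kb_0+o(k)$ bits, a hard-decision inner decoder has asymptotically the smallest loss.

\section{Asymptotic Analysis: High Resolution}

We now let $b$ grow, and allow $k$ to grow exponentially with it. Write $\delta=4^{-b}$.

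\textbf{Theorem 7}: \emph{Fix $S>0$ and $\epsilon\in(0,1)$. As $b\to\infty$, uniformly over $1\le k\le4^{(1-\epsilon)b}$,}
\begin{align*}
\Lambda_k(b)=(1+o(1))\,\tfrac12\ln\big(1+\mm_k(b)S\big).
\end{align*}

The main ingredient is a bound on the nonlinear part of the optimal estimator,
\begin{align*}
\zeta(V)=\E[X|V]-\mu V.
\end{align*}
The bound has to hold on all scales, including the scale of the cells.

\textbf{Lemma 8}: \emph{Let $k\le4^{(1-\epsilon)b}$, $|X|^2\le b^2k$ almost surely, and $\cD\lesssim k\delta$. For all large $b$ and all $\tau>0$,}
\begin{align*}
\E\big|\zeta(V)-\E[\zeta(V)|U_\tau]\big|^2\lesssim\frac{b^4(k\delta)^{1/6}k}{1+\tau}.
\end{align*}
\begin{IEEEproof}
See Appendix A.
\end{IEEEproof}

A separate argument accounts for the cell shape in a fixed dimension.

\textbf{Lemma 9}: \emph{Fix $k$. If a sequence of designs has $b\to\infty$ and $\cD\to0$, then $\cL\ge(1-o(1))\frac12kS\,\mm_k(b)$.}
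\begin{IEEEproof}
See Appendix B.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem 7]
The upper bound is Proposition 1(a). Since $\mm_k(b)\le\mm_1(b)\lesssim\delta$, it also gives $\Lambda_k(b)\lesssim\delta$. We first prove that, uniformly over the stated range,
\begin{align}\label{rd}
\Lambda_k(b)\ge(1-o(1))\,S\delta/2.
\end{align}
Choose a design with $\cD+\cL\le k\Lambda_k(b)+k\delta/b$.

\emph{Step 1: Reduction to a bounded input.} Let $A=\{|X|^2>b^2k\}$ and $A'=\{|V|^2\ge b^2k/4\}$. For large $b$ we have $P(A)\le2P(A')$ and $P^*(A')\le e^{-2cb^2k}$, where $c>0$ depends only on $S$. The Donsker--Varadhan inequality for $F=cb^2k1_{A'}$ gives
\begin{align*}
cb^2k\,P(A')\le\cD+e^{-cb^2k}.
\end{align*}
Hence $P(A)\lesssim\delta/b^2$, and
\begin{align*}
I(X;Y)\le H(1_A)+P(A)kb\ln2+I(X;Y|A^c)=I(X;Y|A^c)+O(k\delta/b).
\end{align*}
Conditioning on $A^c$ does not increase the power. We may therefore assume that $|X|^2\le b^2k$ and
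\begin{align}\label{near}
\cD+\cL\le k\Lambda_k(b)+O(k\delta/b)\lesssim k\delta.
\end{align}

\emph{Step 2: The quantization error is correlated with the input.} Put $\kappa=\delta^{\epsilon/7}$. Since $k\delta\le\delta^\epsilon$, the left side in Lemma 8 is at most $\mu^2\kappa k/(1+\tau)$ for large $b$. The error $W_\tau$ is a function of $(V,\tilde Z)$, and it is orthogonal to all functions of $U_\tau$. Thus
\begin{align*}
\E\langle W_\tau,X\rangle&=k\mu w(\tau)+\E\big\langle W_\tau,\zeta(V)-\E[\zeta(V)|U_\tau]\big\rangle\\
&\ge k\mu\Big(w(\tau)-\sqrt{\kappa w(\tau)/(1+\tau)}\Big).
\end{align*}
Let $y(\tau)$ be the positive part of the last bracket. The left side also equals $\E\langle\Delta_\tau,X-\E[X|U_\tau]\rangle$. Linear estimation gives
\begin{align*}
\E|X-\E[X|U_\tau]|^2\le k\min\{S,\mu(1+1/\tau)\}.
\end{align*}
By the Cauchy--Schwarz inequality and (\ref{chain}),
\begin{align}\label{ybound}
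\frac\cL k\ge\frac{\mu^2}2\int_0^\infty\frac{y(\tau)^2}{\min\{S,\mu(1+1/\tau)\}}\dd\tau.
\end{align}
In particular, $\int_0^\infty y^2\lesssim\delta$.

\emph{Step 3: Coarse scales remove little entropy.} Put $\tau_0=\sqrt\kappa/\delta$, which tends to infinity. The arithmetic-geometric mean inequality gives $w\le2y+\kappa/(1+\tau)$. Hence
\begin{align*}
\int_0^{\tau_0}w\lesssim\sqrt{\tau_0\delta}+\kappa\ln(1+\tau_0)\to0.
\end{align*}
By (\ref{Nw}) and (\ref{N0}), $N(\tau_0)\ge(1-o(1))(1+S)\delta$.

\emph{Step 4: Fine scales.} By (\ref{Nw}), $\tau N(\tau)$ is nonincreasing. For $\tau\ge\tau_0$ and large $b$, it follows that
\begin{align*}
(1+\tau)w(\tau)\ge\tau_0N(\tau_0)\ge\sqrt\kappa.
\end{align*}
Thus $y\ge(1-\kappa^{1/4})w$ on this range. We also have $w\ge N$, $N'=-wN$ and $N(\infty)=0$. Therefore (\ref{ybound}) gives
\begin{align*}
\frac\cL k\ge(1-o(1))\frac\mu2\int_{\tau_0}^\infty wN=(1-o(1))\frac\mu2N(\tau_0)\ge(1-o(1))\frac{S\delta}2.
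\end{align*}
Together with (\ref{near}), this proves (\ref{rd}).

\emph{Step 5: Comparison with $\mm_k(b)$.} By passing to subsequences, it suffices to treat sequences with $b\to\infty$ along which $k$ is constant or tends to infinity. Lemma 9 settles the first case. In the second, fix $j$. Quantizing groups of $j$ coordinates, and the leftover coordinates one at a time, shows that
\begin{align*}
\mm_k(b)\le\mm_j(b)+(j/k)\,\mm_1(b).
\end{align*}
Hence $\limsup4^b\mm_k(b)\le z_j$ for every $j$, so $\mm_k(b)=(1+o(1))\delta$. Now (\ref{rd}) completes the proof.
\end{IEEEproof}

\section{Discussions on the Gain of Vector Quantization}

Within the range of Theorem 7, the best design improves on the optimal scalar quantizer with a Gaussian codebook by an asymptotic factor of at most $z_1=\sqrt3\pi/2$ in loss. This is the source coding gain of $4.35$ dB. Matching the quantizer to the code adds nothing to first order. Any further gain needs a much larger dimension.

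\textbf{Corollary 10}: \emph{Fix $S>0$ and $\theta\in(0,1)$. Let $k_\theta(b)$ be the least $k$ with $\Lambda_k(b)\le\theta\cdot\frac12S4^{-b}$. As $b\to\infty$,}
\begin{align*}
4^{(1-o(1))b}\le k_\theta(b)\le O(b\,16^b).
\end{align*}
\begin{IEEEproof}
The lower bound follows from (\ref{rd}), since $\epsilon$ is arbitrary. For the upper bound, apply Proposition 1(b) with $k=\lceil cb16^b\rceil$ and a large constant $c=c(S,\theta)$.
\end{IEEEproof}

Resolution and dimension thus reduce the loss at very different speeds. To reach a loss $\eta\to0$, a scalar quantizer needs $\frac12\log_2(1/\eta)+O(1)$ bits. If the resolution is instead held at any fixed $b\ge b_0$, Theorem 3 shows that the least sufficient dimension is $\Theta(\eta^{-2}\ln(1/\eta))$.

\section{Concluding Remarks}

We have bounded the capacity loss of fixed-rate vector quantization on the Gaussian channel, with no restriction on the cells, the code or the decoder. At high resolution and up to dimension $4^{(1-\epsilon)b}$, the loss is governed by the Gaussian quantization distortion. At a fixed resolution $b\ge b_0$ and large dimension, it is of order $\sqrt{(\ln k)/k}$.

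Two gaps remain. For $b>b_0$ the constants in Theorem 3 differ, so we have not decided whether soft information reduces the leading constant. We also do not determine the loss when $k$ lies between about $4^b$ and $16^b$. Both gaps arise because an input may have a nonlinear estimator without being decodable, and our converses do not exclude that a quantizer exploits this.

\appendices

\section{Proof of Lemma 8}

Put $d=k\delta\le1$, and consider the Ornstein--Uhlenbeck flow \cite{BGL}
\begin{align*}
G_t=e^{-t}\frac V{\sqrt{1+S}}+\sqrt{1-e^{-2t}}\,\tilde Z=a_tX+\sigma_tZ_t.
\end{align*}
Here $a_t=e^{-t}/\sqrt{1+S}$, $\sigma_t^2=1-\mu e^{-2t}\ge1-\mu$, and $Z_t$ is standard normal and independent of $X$. Let $p_t$ be the density of $G_t$, and define
\begin{align*}
f_t=p_t/\phi,\qquad\xi_t=\nabla\ln f_t,\qquad\ell_t=\partial_t\ln f_t,\qquad J(t)=\E|\xi_t(G_t)|^2.
\end{align*}
Moments of $\xi_t$ and $\ell_t$ are taken under $p_t$. Since $X$ is bounded, $p_t$ has Gaussian tails and the derivatives of $\ln f_t$ grow at most polynomially. This justifies the differentiations and integrations by parts below.

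\emph{Step 1: Identities.} We have $\partial_tf_t=\mathsf Af_t$, where $\mathsf Af(g)=\operatorname{div}\nabla f(g)-\langle g,\nabla f(g)\rangle$. Integration by parts gives $\frac{\mathrm d}{\mathrm dt}D(p_t\|\phi)=-J(t)$. By (\ref{Dkl}),
\begin{align}\label{intJ}
D(p_t\|\phi)\le\cD\lesssim d,\qquad\int_0^\infty J\le\cD.
\end{align}
Differentiating $J=\int(|\nabla f_t|^2/f_t)\phi$ and using $\mathsf A\ln f_t=\ell_t-|\xi_t|^2$, we obtain
\begin{align}\label{Jprime}
J'=\int\big(2\langle\xi_t,\nabla\partial_tf_t\rangle-|\xi_t|^2\partial_tf_t\big)\phi
=-2\E[\ell_t^2]+\E\big[|\xi_t|^2\ell_t\big].
\end{align}

\emph{Step 2: Moment bounds.} The time derivative of $\ln p_t(g|x)$, evaluated at $(G_t,X)$, is
\begin{align*}
\Xi_t=\frac{\sigma_t'}{\sigma_t}(|Z_t|^2-k)+\frac{a_t'}{\sigma_t}\langle X,Z_t\rangle,
\end{align*}
and $\ell_t(G_t)=\E[\Xi_t|G_t]$. Likewise, $\xi_t(G_t)=\E[G_t-Z_t/\sigma_t|G_t]$. Jensen's inequality and the usual Gaussian and chi-square moment bounds give
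\begin{align}\label{mom}
\|\ell_t\|_r\lesssim rb\sqrt k\quad(r\ge2),\qquad\big\||\xi_t|^2\big\|_2\lesssim b^2k.
\end{align}
The second time derivative of $\ln p_t(g|x)$ is a combination of $k$, $|Z_t|^2$, $\langle X,Z_t\rangle$ and $|X|^2$ with bounded coefficients. Together with $\E[\Xi_t^2]\lesssim b^2k$, this gives $\int|\partial_t^2p_t|\lesssim b^2k$.

\emph{Step 3: The two terms of (\ref{Jprime}).} By (\ref{intJ}) and Pinsker's inequality, $\int|p_{t+h}-p_t|\lesssim\sqrt d$ for all $h>0$. Taylor's formula then gives
\begin{align*}
\|\ell_t\|_1=\int|\partial_tp_t|\lesssim\sqrt d/h+hb^2k.
\end{align*}
Choosing $h=d^{1/4}/(b\sqrt k)$ and interpolating, we get
\begin{align}\label{l2}
\E[\ell_t^2]\le\|\ell_t\|_1^{2/3}\|\ell_t\|_4^{4/3}\lesssim d^{1/6}b^2k.
\end{align}
Next, H\"older's inequality and (\ref{mom}) give
\begin{align}\label{mixed}
\E\big[|\xi_t|^2|\ell_t|\big]\le\|\ell_t\|_b\,J^{1-2/b}\,\big\||\xi_t|^2\big\|_2^{2/b}\lesssim b^2\sqrt k\,(J+\delta).
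\end{align}
Here we used $(b^2k)^{2/b}\lesssim1$, which holds because $k\le4^b$. We also used $J^{1-2/b}\le16(J+\delta)$, which holds because $\delta^{-2/b}=16$.

\emph{Step 4: A differential inequality.} By (\ref{Jprime}), (\ref{l2}) and (\ref{mixed}),
\begin{align*}
-J'\le A+\lambda J,\qquad A=cb^2kd^{1/6},\qquad\lambda=cb^2\sqrt k,
\end{align*}
where $c$ depends only on $S$. Thus $e^{\lambda t}(J(t)+A/\lambda)$ is nondecreasing. Integrating over $[t,t+1/\lambda]$ and using (\ref{intJ}) gives $J(t)\le e(\lambda\cD+A/\lambda)$. Consequently, both $J$ and $-J'$ are at most a constant times $b^4d^{1/6}k$. Hence
\begin{align}\label{Jdiff}
J(0)-J(t)\lesssim b^4d^{1/6}k\min\{1,t\}.
\end{align}

\emph{Step 5: Conclusion.} Let $\mathsf T_t$ be the Ornstein--Uhlenbeck semigroup. Its reversibility and the identity $\nabla\mathsf T_tf_0=e^{-t}\mathsf T_t\nabla f_0$ give $\E[\xi_0(G_0)|G_t]=e^t\xi_t(G_t)$. Therefore
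\begin{align*}
\E\big|\xi_0(G_0)-\E[\xi_0(G_0)|G_t]\big|^2=J(0)-e^{2t}J(t)\le J(0)-J(t).
\end{align*}
Tweedie's formula $\E[X|V]=V+\nabla\ln p_V(V)$ shows that $\zeta(V)=\xi_0(G_0)/\sqrt{1+S}$. Finally, $G_t$ is a multiple of $U_\tau$ when $e^{2t}=1+1/(\tau(1+S))$, and then $t\le1/\tau$. The lemma follows from (\ref{Jdiff}). \hfill$\blacksquare$

\section{Proof of Lemma 9}

By (\ref{Dkl}), $P_V\to P^*$ in total variation. Dividing characteristic functions by that of $Z$ shows that $P_X\to\mathcal N(0,S\mathbf I_k)$ weakly. Under this limiting input, the law of $X$ given $V=v$ is $\mathcal N(\mu v,\mu\mathbf I_k)$.

Fix a closed ball $B$ and $\eta\in(0,1/5)$. Let $T$ be the projection of $X$ onto a centered ball of radius $r$, and put $t(v)=\E[T|V=v]$. By weak convergence and the smoothness of the Gaussian kernel, the functions $p_V$, $\nabla t$ and $\mathrm{Cov}(T|V=\cdot)$ converge uniformly on $B$ to their values for the Gaussian input. We can thus fix $r$ so large that, for all large $b$ and all $v\in B$,
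\begin{align*}
\|\nabla t(v)-\mu\mathbf I_k\|_{\rm op}\le\eta\mu,\qquad
\mathrm{Cov}(T|V=v)\preceq(1+\eta)\mu\mathbf I_k,\qquad p_V(v)\ge(1-\eta)p^*(v).
\end{align*}
By Kirszbraun's theorem, $t(v)-\mu v$ extends from $B$ to an $\eta\mu$-Lipschitz map on $\mathbb R^k$. The corresponding extension of $t$ is onto, by the contraction principle. For each label $y$, let $c_y$ be a preimage of $t_y=\E[T|Y=y]$. Then
\begin{align}\label{bilip}
|t(v)-t_y|\ge(1-\eta)\mu|v-c_y|,\qquad v\in B.
\end{align}

Write $\cL=\E[K(V)]$, where $K(v)=D(P_{X|V=v}\|P_{X|Y=q(v)})$. Suppose that $v\in B$, $y=q(v)$ and $K(v)\le K_0$, where $K_0>0$ is a small constant independent of $b$. Since $T$ is bounded, Pinsker's inequality makes $|t(v)-t_y|$ small and gives $\mathrm{Cov}(T|Y=y)\preceq(1+2\eta)\mu\mathbf I_k$. Put $\lambda=(t(v)-t_y)/((1+3\eta)\mu)$. For small enough $K_0$,
\begin{align*}
\ln\E\big[e^{\langle\lambda,T-t_y\rangle}\big|Y=y\big]\le\tfrac12e^{2r|\lambda|}(1+2\eta)\mu|\lambda|^2\le\tfrac12(1+3\eta)\mu|\lambda|^2.
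\end{align*}
The Donsker--Varadhan inequality and (\ref{bilip}) now give
\begin{align*}
K(v)\ge\frac{|t(v)-t_y|^2}{2(1+3\eta)\mu}\ge(1-5\eta)\frac\mu2|v-c_y|^2.
\end{align*}

Let $\mathcal C$ consist of the points $c_y$ and a fixed finite $\sqrt{2K_0/\mu}$-net of $B$. The net handles the points with $K(v)>K_0$. Hence $K(v)\ge(1-5\eta)\frac\mu2\mathrm{dist}(v,\mathcal C)^2$ almost everywhere on $B$, and $|\mathcal C|\le2^{kb}+O(1)$. By (\ref{zador}),
\begin{align*}
\liminf_{b\to\infty}4^b\cL\ge(1-6\eta)\frac\mu2Q_k\Big(\int_B(p^*)^{k/(k+2)}\Big)^{(k+2)/k}.
\end{align*}
As $\eta\downarrow0$ and $B\uparrow\mathbb R^k$, the right side tends to $\frac\mu2k(1+S)z_k=\frac12kSz_k$. \hfill$\blacksquare$

\end{document}
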